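# BAYES RISK OF REGRESSION AND DISCRIMINATION IN INCREASING DIMENSION FOR POPULATIONS WITH BOUNDED FOURTH MOMENTS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

When the dimension $n$ of observations is comparable with the sample size $N$, consistent procedures usually do not exist, and one has to ask how small the risk can be made. V. I. Serdobolskii's survey [1] of this asymptotics, which goes back to A. N. Kolmogorov, has two aims: to evaluate procedures without hypotheses on distributions, and to find unimprovable procedures. In [1] the population is restricted by two parameters,

$$\sup_{|e|=1}\mathbf E(e^Tx)^4\le M,\qquad \nu=\sup_{\Omega\ge0,\ \|\Omega\|=1}\operatorname{var}(x^T\Omega x/n). \tag{0.1}$$

For bounded $M$ and $\nu\to0$, procedures built from resolvents of sample covariance matrices are shown to behave as if the population were normal. Extremum problems are treated there only within classes of generalized ridge procedures.

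The best of *all* procedures for a given prior has been studied in information theory and statistical physics. Exact "replica-symmetric" formulas have been proved there, but for observations with independent components or for special models of dependence.

In this paper we find the principal part of the minimum risk when the only restriction on the population is the bound $M$. The dependence of the components is otherwise arbitrary, and $\nu$ need not be small. We assume that $n=O(N)$, that the unknown vector $\theta$ has a prior distribution in the unit ball, and that the law of the response depends on $\theta$ only through $x^T\theta$, in a smooth way (condition (B) below). This covers linear regression with normal errors and logistic and probit discrimination. For exponentially concentrated priors we prove that

$$\frac1N I(\theta;\text{sample})=\min_{a(\cdot)}\Big\{\frac1N I\big(\theta;\sqrt N\,\Sigma[a]^{1/2}\theta+z\big)+\mathbf E\,h_x^*(a(x))\Big\}+o(1). \tag{0.2}$$

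Here $a$ is a non-negative weight function on the population, $\Sigma[a]=\mathbf E\,a(x)xx^T$, $z$ is standard normal, and $h_x^*$ is defined by a one-dimensional problem. The minimizing weight gives the Bayes prediction risk for every bounded loss, except for a vanishing fraction of sample sizes. For an arbitrary prior in the ball, the same formulas hold after conditioning on a variable that carries $o(N)$ information.

Section 1 states the problem and reviews earlier results. Section 2 contains the main new tool: for any prior in the ball and any data, a normal observation carrying $o(N)$ information makes the posterior law of $x^T\theta$ asymptotically normal for most $x$. In Section 3 we find the contribution of one observation, and in Section 4 the information and the minimum risk. These two sections use an intermediate condition on the prior. Section 5 verifies it for concentrated priors and reduces arbitrary priors to it. Section 6 extends the normal evaluation of [1] to the Bayes risk, for $\nu\to0$ and centered concentrated priors.

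We fix the notation. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_2$ and $\|A\|_1$. Symmetric matrices are ordered as quadratic forms, $\mathbf I$ is the identity, and $\Sigma=\Sigma[1]$. We write $D(\cdot\|\cdot)$ for the Kullback divergence, $I(\cdot\,;\cdot)$ for mutual information, and $W_1,W_2$ for the Kantorovich distances. The symbol $\mathbf E_x$ means averaging over $x$ only. Limits are taken as $N\to\infty$. The letter $c$ denotes constants that depend only on the parameters $\lambda,M,L,T$ introduced below.

## 1. The problem of minimum risk in increasing dimension

We consider a sequence of problems

$$\mathfrak P_N=(\mathfrak S,n,f,\pi)_N,\qquad N=1,2,\dots$$

A vector $\theta\in\mathbb R^n$ is drawn from the prior $\pi$. Vectors $x_1,x_2,\dots$ are drawn from the population $\mathfrak S$, independently of each other and of $\theta$. Given these, the responses $y_l$ are independent and have positive densities $f_{u_l}$, $u_l=x_l^T\theta$, with respect to a $\sigma$-finite measure $dy$ on a standard Borel space. The family $f_u$ may also depend measurably on $x_l$; we do not show this in the notation.

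Throughout, the following conditions hold with $\lambda$, $M\ge1$ and $L$ independent of $N$.

(A) $n\le\lambda N$, and $\mathbf E(e^Tx)^4\le M$ for all unit vectors $e$.

(B) $\int f_u^2/f_{u'}\,dy\le\exp\big(L(u-u')^2\big)$ for all $u,u'$.

(C) $|\theta|\le1$.

Condition (B) holds with $L=\sigma^{-2}$ when $y$ is $u$ plus a normal error of variance $\sigma^2$. Hence it holds for the sign of such a response. It holds with $L=1/4$ for the logistic law. It implies $D(f_u\|f_{u'})\le L(u-u')^2$. From (A), for independent $x,x'$ we have

$$\Sigma\le\sqrt M\,\mathbf I,\qquad \mathbf E(x^Tx')^4\le M\,\mathbf E|x'|^4\le M^2n^2. \tag{1.1}$$

Let $\mathfrak X_k$ be the sample of the first $k$ pairs, and let $(x,y)$ be a new pair. For a loss $0\le\ell(y,d)\le1$, let $R_k$ be the infimum of $\mathbf E\ell(y,d)$ over all rules $d=d(x,\mathfrak X_k)$. For a law $Q$ on the line, put $f_Q=\int f_u\,Q(du)$ and

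$$\mathcal H(Q)=\int D(f_u\|f_Q)\,Q(du),\qquad \mathcal R(Q)=\inf_d\int\ell(y,d)f_Q\,dy .$$

If $Q$ is the posterior law of $u=x^T\theta$, then $R_k=\mathbf E\mathcal R(Q)$, and $\mathbf E\mathcal H(Q)$ is the information added by the new pair. The posterior does not involve $\mathfrak S$, so one and the same procedure is optimal for all populations.

**Earlier results.** In 2002 T. Tanaka [2] calculated the limit information in a linear model by the non-rigorous replica method. For independent normal predictors and independent identically distributed components of $\theta$, the formula was proved, under some additional conditions, by G. Reeves and H. Pfister [3] and by J. Barbier, N. Macris, M. Dia and F. Krzakala [4].

The closest result to ours is that of J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová [5]. They treated general responses, including some noiseless ones that (B) excludes, for standardized independent components of $x$ and a product prior. Their formula is (0.2) with a constant weight. Certain rotation invariant designs were considered in [6], [7], and priors generated by random networks in [8].

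Dependent components have been studied mainly for minimizers of empirical risk. A. Montanari and B. Saeed [9] assume approximate normality of the relevant projections of $x$. Convex problems without this property are considered in [10], [11]. These works concern a given estimator rather than the minimum over all procedures.

**Auxiliary normal observations.** For $A\ge0$, let $Y_A=\sqrt N A^{1/2}\theta+z$, where $z$ is an independent standard normal vector. Two independent observations $Y_A,Y_B$ are equivalent to one observation $Y_{A+B}$. We call the data $(\mathfrak X_k,Y_A)$ the *experiment* $(k,A)$, and put

$$J(k,A)=I(\theta;\mathfrak X_k,Y_A),\qquad V(k,A)=\mathbf E\operatorname{cov}(\theta\mid\mathfrak X_k,Y_A).$$

The matrix $V$ is continuous in $A$ and non-increasing in $k$ and $A$. Also $\operatorname{tr}V\le1$ and $V(k,A+\varepsilon\mathbf I)\le\mathbf I/(\varepsilon N)$. We use the known relation between information and quadratic error [12], [13]: for $A,B\ge0$,

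$$J(k,B)-J(k,A)=\frac N2\int_0^1\operatorname{tr}\big[(B-A)\,V(k,A+s(B-A))\big]\,ds. \tag{1.2}$$

It gives, for $B\ge0$,

$$0\le J(k,A+B)-J(k,A)\le\min\big(N\|B\|/2,\ \sqrt{N\operatorname{tr}B}\,\big). \tag{1.3}$$

For the second bound, add $\eta\mathbf I$ before adding $B$, and minimize $N\eta/2+\operatorname{tr}B/(2\eta)$ over $\eta$.

The increments $J(k+1,A)-J(k,A)$ lie in $[0,L\sqrt M]$. They do not increase with $k$, because the observations are independent given $\theta$.

Finally, a log-likelihood ratio $\Lambda=\ln(dP/dP')$ satisfies $P(\Lambda<-s)\le e^{-s}$. Therefore, under $P$,

$$\mathbf E|\Lambda|\le\mathbf E\Lambda+2,\qquad \mathbf E|\Lambda-\mathbf E\Lambda|\le2\mathbf E\Lambda+2. \tag{1.4}$$

## 2. Normality of posterior distributions of projections

By theorems of V. N. Sudakov [14] and of P. Diaconis and D. Freedman [15], most projections of a high-dimensional vector are nearly normal under mild conditions. There "most" refers to a uniformly distributed direction. We need directions drawn from $\mathfrak S$, which may be supported on only polynomially many points.

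Adding a weak normal observation in order to simplify a measure is a known device; see, for example, R. Eldan [16]. We show that this observation also yields Stein's equation for projections.

In this section $\mathcal D$ is arbitrary data, and $x$ is independent of $(\theta,\mathcal D)$. Let $Y=\theta+\zeta$ with independent $\zeta\sim\mathbf N(0,\mathbf I/(\varepsilon N))$; this is $Y_{\varepsilon\mathbf I}$ rescaled. Let $Q$, $\mu$, $\tau$ be the conditional law, mean and variance of $u=x^T\theta$ given $(\mathcal D,x)$. Let $\mu',\tau'$ be its mean and variance given $(\mathcal D,Y,x)$. Put

$$S(\mathcal D)=\mathbf E\big[\mathbf E(u\mid\mathcal D,x)^2+\mathbf E(u^2\mid\mathcal D,x)^2\big],\qquad \Delta=S(\mathcal D,Y)-S(\mathcal D).$$

The quantity $S$ lies in $[0,2M]$ and does not decrease when data are added. By orthogonality of martingale increments,

$$\mathbf E(\mu'-\mu)^2\le\Delta,\qquad \mathbf E|\tau'-\tau|\le c\sqrt\Delta. \tag{2.1}$$

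**Lemma 2.1.** *Let $\varphi=\varphi(x,\mathcal D)$ be a complex function with $|\varphi|\le1$ that vanishes for $|x|^2>\kappa N$. Then for real $s$*

$$\big|\mathbf E\,\varphi\,(u-\mu'-is\tau')e^{isu}\big|\le c\,s^2\varepsilon^{-1}e^{s^2\kappa/\varepsilon}N^{-1/4}.$$

*Proof.* Define $\rho(x)$ by

$$\exp\big(isx^T\zeta+s^2|x|^2/(2\varepsilon N)\big)=1+isx^T\zeta+\rho(x).$$

The left side multiplied by $e^{isu}$ is a function of $(x,Y)$. Hence

$$\mathbf E\,\varphi\,(u-\mu')e^{isu}\big(1+isx^T\zeta+\rho(x)\big)=0. \tag{2.2}$$

Let $\bar\theta'=\mathbf E(\theta\mid\mathcal D,Y)$. Its Jacobian with respect to $Y$ is $\varepsilon N\operatorname{cov}(\theta\mid\mathcal D,Y)$. Integration by parts in $\zeta$, for fixed $\theta,\mathcal D,x$, gives $\mathbf E_\zeta[(u-\mu')x^T\zeta]=-\mathbf E_\zeta\tau'$. So the first two terms in (2.2) form the expression to be estimated.

The third term equals $\mathbf E(\theta-\bar\theta')^Tg$, where $g=\mathbf E_x[\varphi\,e^{isu}\rho(x)\,x]$. A direct calculation shows that

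$$\mathbf E_\zeta\,\rho(x)\overline{\rho(x')}=e^b-1-b,\qquad b=s^2x^Tx'/(\varepsilon N).$$

On the support of $\varphi$ we have $|b|\le s^2\kappa/\varepsilon$. Since $|e^b-1-b|\le b^2e^{|b|}$,

$$\mathbf E|g|^2\le s^4(\varepsilon N)^{-2}e^{s^2\kappa/\varepsilon}\,\mathbf E|x^Tx'|^3 .$$

By (1.1), $\mathbf E|x^Tx'|^3\le cN^{3/2}$. As $|\theta-\bar\theta'|\le2$, the lemma follows. ∎

**Lemma 2.2.** *Let $Q,Q'$ be sequences of random laws on the line with bounded expected fourth moments. If the difference of their characteristic functions tends to zero in probability at each point, then $\mathbf EW_2^2(Q,Q')\to0$.*

*Proof.* The laws with fourth moment at most $H$ form a $W_2$-compact set. On this set $\int|\widehat Q-\widehat Q'|e^{-|s|}ds$ is a continuous metric, so it is uniformly equivalent to $W_2$. Thus $W_2(Q,Q')\to0$ in probability. It remains to note that $\mathbf EW_2^4(Q,Q')$ is bounded. ∎

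**Theorem 2.1.** *Let* (A) *and* (C) *hold, and let the priors and the data $\mathcal D$ be otherwise arbitrary. Then*

1° *if $\varepsilon\ge(\ln N)^{-1/2}$ and $\Delta\to0$, then $\mathbf EW_2^2\big(Q,\mathbf N(\mu,\tau)\big)\to0$;*

2° *there is always a non-random $\alpha\le(\ln N)^{-1/4}$ such that the same conclusion holds for the data $(\mathcal D,Y_{\alpha\mathbf I})$.*

*Proof.* Let $\chi(s)=\mathbf E(e^{is(u-\mu)}\mid\mathcal D,x)$. Then

$$|\chi'(s)+s\tau\chi(s)|=\big|\mathbf E\big((u-\mu-is\tau)e^{isu}\mid\mathcal D,x\big)\big|.$$

Fix $s$ and $\kappa$. On the set $|x|^2\le\kappa N$, choose $\varphi$ to cancel the phase of the last conditional expectation. The bound of Lemma 2.1 tends to zero, and (2.1) allows us to replace $\mu',\tau'$ by $\mu,\tau$. By the Schwarz inequality, the set $|x|^2>\kappa N$ contributes at most $c(1+|s|)\kappa^{-1/2}$. Letting $\kappa\to\infty$, we get $\mathbf E|\chi'(s)+s\tau\chi(s)|\to0$.

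For $s\ge0$, solving the linear differential equation gives

$$|\chi(s)-e^{-\tau s^2/2}|\le\int_0^s|\chi'(p)+p\tau\chi(p)|\,dp .$$

Dominated convergence and Lemma 2.2 prove 1°.

For 2°, take $\varepsilon=(\ln N)^{-1/2}$ and $q=\lfloor\varepsilon^{-1/2}\rfloor$. The values of $\Delta$ for the data $(\mathcal D,Y_{j\varepsilon\mathbf I})$, $0\le j<q$, have sum at most $2M$. One of them is at most $2M/q$, and 1° applies to it. ∎

**Example.** Let $n=p^2\to\infty$, $x=g\otimes g'$ and $\theta=e\otimes e'$. Here $g,g'$ are standard normal in $\mathbb R^p$, the vectors $e,e'$ are uniform on the sphere, and all four are independent. Then $M=9$, but the law of $x^T\theta$ given $x$ tends to that of a product of two normal variables. So the additional observation in 2° cannot be omitted.

## 3. The contribution of one observation

**The one-dimensional problem.** Let $m_4(Q)$ denote the fourth moment of $Q$.

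**Lemma 3.1.** *For all $u,Q,Q'$ and $H\ge1$,*

1° $\int f_u\ln^2(f_u/f_Q)\,dy\le c\big(1+\int(u-u')^4Q(du')\big)$;

2° $|\mathcal R(Q)-\mathcal R(Q')|\le cW_2(Q,Q')$;

3° $|\mathcal H(Q)-\mathcal H(Q')|\le c\big(1+m_4(Q)+m_4(Q')\big)/H+ce^HW_2(Q,Q')$.

*Proof.* Under $f_u$, the negative part of $\ln(f_u/f_Q)$ has tail at most $e^{-s}$. By Jensen's inequality, $\ln(f_u/f_Q)\le\int\ln(f_u/f_{u'})Q(du')$. By (B), $\ln(f_u/f_{u'})$ exceeds $L(u-u')^2+s$ with probability at most $e^{-s}$. This gives 1°.

Pinsker's inequality gives $\int|f_u-f_{u'}|dy\le\sqrt{2L}\,|u-u'|$, whence 2°.

For 3°, truncate the logarithm in $\mathcal H$ at $\pm H$. By 1°, the error is at most the first term of the bound. The truncated function $p\ln(p/p')$ is Lipschitz in $(p,p')$ with constant $ce^H$. An optimal coupling of $Q$ and $Q'$ now gives the second term. ∎

Let $m(x)=x^T\mathbf E\theta$ and $w(x)=x^T\operatorname{cov}(\theta)x$. For $0\le v\le w(x)$, take $\omega\sim\mathbf N(m(x),w(x)-v)$ and define

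$$h_x(v)=\mathbf E_\omega\mathcal H\big(\mathbf N(\omega,v)\big),\qquad r_x(v)=\mathbf E_\omega\mathcal R\big(\mathbf N(\omega,v)\big). \tag{3.1}$$

The concavity in the next lemma is known (cf. [5]).

**Lemma 3.2.** *The function $h_x$ is concave and non-decreasing, $0\le h_x(v)\le Lv$, and*

$$|r_x(v)-r_x(v')|^2\le|h_x(v)-h_x(v')|/2 .$$

*Proof.* The bound $Lv$ follows from $\mathcal H(Q)\le\int D(f_u\|f_\omega)Q(du)$.

Let $u=m(x)+B(w)$, where $B$ is a Brownian motion and $w=w(x)$, and let $y\sim f_u$. For $v>v'$, the chain rule shows that $h_x(v)-h_x(v')$ is the information on $y$ in the path on $[w-v,w-v']$, given the earlier path. This proves monotonicity and, by Pinsker's inequality, the last assertion.

Cut the path into $q$ equal pieces $\xi_1,\dots,\xi_q$, each measured from its starting point. They are independent and enter $y$ symmetrically. Therefore

$$I(\xi_j;y\mid\xi_1,\dots,\xi_{j-1})=I(\xi_q;y,\xi_1,\dots,\xi_{j-1}),$$

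which does not decrease with $j$. So $h_x$ is concave on every uniform grid, with slopes in $[0,L]$. By monotonicity it is concave on $[0,w]$. ∎

Let $h_x'$ be the right derivative, with $h_x'(w(x))=0$. For $0\le a\le2L$ put

$$h_x^*(a)=\max_{0\le v\le w(x)}\big[h_x(v)-av/2\big]. \tag{3.2}$$

This function is convex in $a$. If $a=2h_x'(v)$, the maximum is attained at $v$.

**Stratification of the population.** The next lemma takes the place of the assumption $\nu\to0$. It is a spectral version of the weak regularity lemma of A. Frieze and R. Kannan [17]. For a finite partition $\Pi$ of $\mathbb R^n$, let $\Pi\varphi$ denote the average of $\varphi(x)$ over the cells, with respect to $\mathfrak S$.

**Lemma 3.3.** *For every $\delta>0$ there is a partition $\Pi$ with at most $K(\delta)=K(\delta,M,\lambda)$ cells such that*

$$\|\Sigma[\varphi-\Pi\varphi]\|_2^2\le\delta N\qquad\text{whenever }|\varphi|\le1 .$$

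*Consequently, every quadratic form $g(x)=x^TVx$ satisfies $\mathbf E_x|g-\Pi g|\le\sqrt{\delta N}\,\|V\|_2$.*

*Proof.* The quantity $\|\Sigma[\psi]\|_2^2/N$ is the quadratic form of a non-negative operator in $L^2(\mathfrak S)$ with kernel $(x^Tx')^2/N$. By (1.1), its Hilbert–Schmidt norm is at most $M\lambda$. So the number $p$ of eigenvalues above $\delta/2$ is at most $(2M\lambda/\delta)^2$.

By truncation and rounding, each of the $p$ corresponding normalized eigenfunctions is within $\eta$ in $L^1$ of a function with at most $c/\eta^2$ values, for any $\eta\le1$. Let $\Pi$ be generated by these $p$ functions.

The function $\psi=\varphi-\Pi\varphi$ is orthogonal to them, and satisfies $|\psi|\le2$ and $\mathbf E\psi^2\le1$. So the quadratic form is at most $\delta/2+4pM\lambda\eta^2$, which is at most $\delta$ for a suitable $\eta$.

The second assertion follows from $\mathbf E\varphi(g-\Pi g)=\operatorname{tr}\big(V\Sigma[\varphi-\Pi\varphi]\big)$. ∎

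**Homogeneous priors.** Let $\mathfrak E_T$ be the set of experiments $(k,A)$ with

$$k\le TN,\qquad A=\alpha\mathbf I+\Sigma[\varphi],\qquad 0\le\alpha\le T,\quad 0\le\varphi\le T .$$

Let $\iota(k,A)=\ln(dP_\theta/dP)$ be the information density, where $P_\theta$ and $P$ are the conditional and unconditional laws of the data. Its mean is $J(k,A)$. We call the sequence of priors *homogeneous*, for the given $\mathfrak S$ and $f$, if

(H1) $\mathbf E_xW_2^2\big(\mathcal L(x^T\theta\mid x),\ \mathbf N(m(x),w(x))\big)\to0$;

(H2) $\beta_T\stackrel{\rm def}=\sup_{\mathfrak E_T}N^{-1}\mathbf E|\iota(k,A)-J(k,A)|\to0$ for each $T$.

Condition (H2) is information stability in the sense of R. L. Dobrushin [18].

Below, $Q,\mu,\tau,S(k,A)$ and $\Delta(k,A)$ are the quantities of Section 2 for $\mathcal D=(\mathfrak X_k,Y_A)$. We write $v(x)=x^TV(k,A)x=\mathbf E(\tau\mid x)$.

**Lemma 3.4.** *For $(k,A)\in\mathfrak E_T$ and $0<\varepsilon\le1$,*

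$$\mathbf E|\tau-v(x)|\le6\Delta+2\sqrt\varepsilon+cK(\varepsilon^2)\,(\beta_{T+1}+N^{-1/2})/\varepsilon .$$

*Proof.* Take the partition of Lemma 3.3 with $\delta=\varepsilon^2$. We first show that $\tau$ is nearly constant on cells. The matrix $V'=\mathbf E[\operatorname{cov}(\theta\mid\mathcal D,Y)\mid\mathcal D]$ satisfies $V'\le\mathbf I/(\varepsilon N)$ and $\operatorname{tr}V'\le1$. Hence $\|V'\|_2^2\le1/(\varepsilon N)$. Further, $\tau-x^TV'x$ is non-negative, with mean

$$\operatorname{tr}\Sigma\big[V(k,A)-V(k,A+\varepsilon\mathbf I)\big]=\mathbf E(\mu'-\mu)^2\le\Delta. \tag{3.3}$$

Lemma 3.3 gives $\mathbf E|\tau-\Pi\tau|\le2\Delta+\sqrt\varepsilon$. Averaging over $\mathcal D$, we obtain the same bound for $\mathbf E|v-\Pi v|$.

It remains to estimate $\Pi(\tau-v)$. Let $\varphi$ be the indicator of a cell, and put $B=\varepsilon M^{-1/2}\Sigma[\varphi]$, so that $B\le\varepsilon\mathbf I$. Put $\bar\theta=\mathbf E(\theta\mid\mathcal D)$ and $G=(\theta-\bar\theta)^TB(\theta-\bar\theta)$. Let $p_\theta$ be the conditional density of a new observation $Y_B$ given $\theta$, and let $p_{\mathcal D}$ be its conditional density given $\mathcal D$. Computing $\ln(p_\theta/p_{\bar\theta})$ in two ways, we find

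$$NG/2+\sqrt N z^TB^{1/2}(\theta-\bar\theta)=\iota(k,A+B)-\iota(k,A)+\Lambda,\qquad \Lambda=\ln(p_{\mathcal D}/p_{\bar\theta}).$$

By (1.2), $\mathbf E\Lambda\le\frac N2\operatorname{tr}B[V(k,A)-V(k,A+\varepsilon\mathbf I)]$. We center both sides and apply (1.4) to $\Lambda$:

$$\mathbf E|G-\mathbf EG|\le2\operatorname{tr}B\big[V(k,A)-V(k,A+\varepsilon\mathbf I)\big]+4\beta_{T+1}+cN^{-1/2}.$$

Now $\mathbf E(G\mid\mathcal D)-\mathbf EG=\varepsilon M^{-1/2}\mathbf E_x[\varphi(\tau-v)]$. Summing over the cells and using (3.3), we get

$$\mathbf E|\Pi(\tau-v)|\le2\Delta+cK(\varepsilon^2)(\beta_{T+1}+N^{-1/2})/\varepsilon .$$

The three estimates together prove the lemma. ∎

**Theorem 3.1.** *Let* (A)–(C) *hold, let the priors be homogeneous, and fix $T$. There is a sequence $\varepsilon\to0$, $\varepsilon\ge(\ln N)^{-1/2}$, with the following property. Along any sequence of experiments from $\mathfrak E_T$ for which $\Delta(k,A)\to0$,*

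$$\mathbf E\mathcal H(Q)-\mathbf E_xh_x(v(x))\to0,\qquad \mathbf E\mathcal R(Q)-\mathbf E_xr_x(v(x))\to0 .$$

*Proof.* By (H2), we can let $\varepsilon$ decrease so slowly that the last term in Lemma 3.4 tends to zero. This lemma and Theorem 2.1 then give $\mathbf EW_2^2(Q,\mathbf N(\mu,v(x)))\to0$.

The average of $Q$ over $\mathcal D$ is the prior law of $x^T\theta$. By (H1), for each $s$,

$$\mathbf E(e^{is\mu}\mid x)\,e^{-s^2v(x)/2}-e^{ism(x)-s^2w(x)/2}\to0$$

in probability. Since $v(x)$ is bounded in probability, we may multiply by $e^{s^2v(x)/2}$. By Lemma 2.2, $\mu$ can be coupled with a variable $\omega$, of conditional law $\mathbf N(m(x),w(x)-v(x))$ given $x$, so that $\mathbf E(\mu-\omega)^2\to0$.

Thus $\mathbf EW_2^2(Q,\mathbf N(\omega,v(x)))\to0$, and Lemma 3.1 completes the proof. ∎

## 4. Principal parts of the information and of the minimum risk

For $t\ge0$ and $A\ge0$, define

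$$F(t,A)=\min_a\Big\{N^{-1}J\big(0,A+t\Sigma[a]\big)+t\,\mathbf E_xh_x^*(a(x))\Big\},\qquad F(t)=F(t,0). \tag{4.1}$$

The minimum is over measurable functions $0\le a(x)\le2L$. It is attained: this set is weakly compact in $L^2(\mathfrak S)$, the first term is weakly continuous, and the second is convex and continuous. The sample does not enter (4.1).

**Theorem 4.1.** *Let* (A)–(C) *hold and let the priors be homogeneous. Then for each $T$*

$$\sup_{(k,A)\in\mathfrak E_T}\big|N^{-1}J(k,A)-F(k/N,A)\big|\to0 .$$

The proof excludes sample pairs one at a time and compensates for each by a normal observation. The idea of adapting the compensation to the current error is due to J. Barbier and N. Macris [19]. Here the adapted quantity is a function on the population, and we control it by the ordering of matrices.

*Proof.* Take $\varepsilon$ from Theorem 3.1 for the set $\mathfrak E_{T'}$, where $T'=T+2LT+1$. Put $q=\lfloor\varepsilon^{-1/2}\rfloor$. For $j=0,\dots,q$ we construct a path of experiments $(l,A_l^j)$, $l=k,\dots,0$:

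$$A_k^j=A+j\varepsilon\mathbf I,\qquad A_{l-1}^j=A_l^j+N^{-1}\Sigma[a_l^j].$$

The weights $0\le a_l^j\le2L$ will be chosen below. Put $v_l^j(x)=x^TV(l-1,A_l^j)x$ and $\Delta_l^j=\Delta(l-1,A_l^j)$. Define the remainders $e_l^j$ by

$$J(l,A_l^j)-J(l-1,A_{l-1}^j)=\mathbf E_x\big[h_x(v_l^j)-a_l^jv_l^j/2\big]+e_l^j. \tag{4.2}$$

To estimate them, add and subtract $J(l-1,A_l^j)$ on the left. The increment due to the sample pair is described by Theorem 3.1. For large $N$ we have $\Sigma[a_l^j]/N\le\varepsilon\mathbf I$. So, by (1.2) and (3.3), the increment due to the normal observation differs from $\mathbf E_xa_l^jv_l^j/2$ by at most $L\Delta_l^j$. All terms of (4.2) are bounded. Hence for each $\eta>0$ there is $c_\eta$ such that, for large $N$ and uniformly over all paths,

$$|e_l^j|\le\eta+c_\eta\Delta_l^j .$$

Suppose that the paths stay separated:

$$A_l^{j+1}\ge A_l^j+\varepsilon\mathbf I\qquad\text{for all }l\text{ and all }j<q. \tag{4.3}$$

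Then $\Delta_l^j\le S(l-1,A_l^{j+1})-S(l-1,A_l^j)$, so $\sum_{j<q}\Delta_l^j\le2M$ for every $l$. Since $q\to\infty$, some path has $\sum_l|e_l^j|=o(N)$.

We sum (4.2) along this path. By (1.3), removing the shift $j\varepsilon\mathbf I$ from either end changes the information by at most $N\sqrt\varepsilon/2$. With $t=k/N$ and $\bar a=k^{-1}\sum_la_l^j$, we obtain

$$J(k,A)=J\big(0,A+t\Sigma[\bar a]\big)+\sum_{l=1}^k\mathbf E_x\big[h_x(v_l^j)-a_l^jv_l^j/2\big]+o(N). \tag{4.4}$$

For the upper bound, let every $a_l^j$ be a minimizer in (4.1). Then (4.3) is obvious. Each bracket in (4.4) is at most $h_x^*(a_l^j)$, so $J(k,A)\le NF(t,A)+o(N)$.

For the lower bound, choose successively $a_l^j(x)=2h_x'(v_l^j(x))$. Condition (4.3) holds for $l=k$. If it holds for some $l$, then $v_l^{j+1}\le v_l^j$ at every $x$. By concavity, $a_l^{j+1}\ge a_l^j$, and so (4.3) holds for $l-1$.

With this choice each bracket in (4.4) equals $h_x^*(a_l^j)$. By convexity the sum is at least $k\,\mathbf E_xh_x^*(\bar a)$. Thus $J(k,A)\ge NF(t,A)-o(N)$. ∎

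We turn to the risk. Let $a_*$ be any minimizer for $F(t)$, $t>0$, and put

$$v_*(x)=x^TV\big(0,t\Sigma[a_*]\big)x,\qquad R^*(t)=\mathbf E_xr_x(v_*(x)). \tag{4.5}$$

**Lemma 4.1.** *The function $F(t)$ is concave and $c$-Lipschitz. For almost all $x$,*

$$h_x^*(a_*)+a_*v_*/2=h_x(v_*), \tag{4.6}$$

*and $\mathbf E_xh_x(v_*)$ is a supergradient of $F$ at $t$.*

*Proof.* For fixed $a$, the expression in (4.1) is concave and $c$-Lipschitz in $t$, by (1.2). Hence so is the minimum.

Move $a_*$ along the segment towards $b=2h_x'(v_*)$. By minimality, (1.2) and the convexity of $h_x^*$,

$$\mathbf E_x\big[h_x^*(a_*)+a_*v_*/2\big]\le\mathbf E_x\big[h_x^*(b)+bv_*/2\big]=\mathbf E_xh_x(v_*).$$

The opposite inequality holds pointwise, which gives (4.6). The left side of the last display is the derivative in $t$ of the expression in (4.1) with $a=a_*$. That expression is a concave majorant of $F$ touching it at $t$. ∎

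We call $t_0>0$ *regular* if, in a neighborhood of $t_0$, the functions $F(t)$ converge to a limit $F_\infty(t)$ that is differentiable at $t_0$. By Lemma 4.1, every subsequence has a further subsequence along which all but countably many points are regular.

**Theorem 4.2.** *Let* (A)–(C) *hold, let the priors be homogeneous, and let $0\le\ell\le1$. Then for any choice of minimizers*

1° *if $k/N\to t_0$ and $t_0$ is regular, then $R_k-R^*(k/N)\to0$;*

2° *with no regularity assumption, $N^{-1}\sum_{1\le k\le TN}|R_k-R^*(k/N)|\to0$ for each $T$.*

*Proof.* Fix $T>t_0+1$, and let $\eta\to0$ be a positive upper bound for the supremum in Theorem 4.1. Take $\varepsilon$ from Theorem 3.1 and $q=\lfloor\varepsilon^{-1/2}\rfloor$. Among the numbers $\alpha=\sqrt\eta+j\varepsilon$, $0\le j<q$, choose one with $\Delta(k,\alpha\mathbf I)\le2M/q$. Let $Q$ and $v$ refer to the experiment $(k,\alpha\mathbf I)$, and let $a_*,v_*$ refer to $t=k/N$.

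Since $\alpha\to0$, both $J(l,0)/N$ and $J(l,\alpha\mathbf I)/N$ equal $F(l/N)+o(1)$. Both are concave in $l$, so their increments at $l=k$, multiplied by $N$, tend to $F_\infty'(t_0)$. The difference of the unnormalized increments is $I(y;Y_{\alpha\mathbf I}\mid x,\mathfrak X_k)$, which therefore tends to zero. By Pinsker's inequality, $R_k-\mathbf E\mathcal R(Q)\to0$. Theorem 3.1 now gives

$$R_k-\mathbf E_xr_x(v)\to0,\qquad \mathbf E_xh_x(v)\to F_\infty'(t_0).$$

By Lemma 4.1, also $\mathbf E_xh_x(v_*)\to F_\infty'(t_0)$.

We next compare $v$ and $v_*$ pointwise. Let $\varphi$ be the indicator of $\{v>v_*\}$, and put $B=\sqrt{\eta/M}\,\Sigma[\varphi]$, so that $B\le\alpha\mathbf I$. We use (1.2) and Theorem 4.1, and take $a_*$ as a trial weight in $F(t,B)$:

$$\tfrac12\operatorname{tr}BV(k,\alpha\mathbf I)\le\frac{J(k,B)-J(k,0)}N\le F(t,B)-F(t)+2\eta\le\tfrac12\operatorname{tr}BV\big(0,t\Sigma[a_*]\big)+2\eta .$$

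This says that $\mathbf E_x(v-v_*)_+\le4\sqrt{M\eta}$. So the positive part of $h_x(v)-h_x(v_*)$ tends to zero in the mean. The mean of this difference also tends to zero, and hence $\mathbf E_x|h_x(v)-h_x(v_*)|\to0$. Lemma 3.2 gives $\mathbf E_x|r_x(v)-r_x(v_*)|\to0$, which proves 1°.

For 2°, pass to a subsequence along which $F$ converges. Apply 1° with $k=\lceil t_0N\rceil$, and integrate over $t_0$ by bounded convergence. ∎

**Example 1.** For linear regression with normal errors of variance $\sigma^2$, we have $h_x(v)=\frac12\ln(1+v/\sigma^2)$. Wherever $0<v_*<w$, relation (4.6) becomes

$$a_*(x)=\big(\sigma^2+x^TV_*x\big)^{-1},\qquad V_*=V\big(0,t\Sigma[a_*]\big).$$

Apply Theorem 4.2 to the quadratic loss for the response truncated at $\pm H$, and let $H\to\infty$; the fourth moments of $y$ are bounded. At regular points the minimum quadratic risk over all procedures is therefore

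$$\sigma^2+\operatorname{tr}\Sigma V_*+o(1).$$

For comparison with [1], substitute formally the prior $\mathbf N(0,\gamma\mathbf I/N)$, $t=\sigma=1$ and a constant weight $s$. The equations become $s=1-n/N+N^{-1}\operatorname{tr}(\mathbf I+\gamma s\Sigma)^{-1}$, which is the canonical equation (3.5) of [1].

**Example 2.** Let the class label be the sign of $u$ plus a standard normal error, and let $\mathbf E\theta=0$. At regular points the least attainable probability of misclassification is

$$\frac1\pi\,\mathbf E_x\arccos\sqrt{\frac{w(x)-v_*(x)}{1+w(x)}}+o(1).$$

## 5. Concentrated priors and arbitrary priors

**Lemma 5.1.** *For any prior in the unit ball and any experiment from $\mathfrak E_T$, we have $\operatorname{var}(\iota\mid\theta)\le cN$. The function $\psi(\theta)=N^{-1}\mathbf E(\iota\mid\theta)=N^{-1}D(P_\theta\|P)$ is bounded by $c$ and is $c$-Lipschitz on the ball.*

*Proof.* Excluding the pair $(x_l,y_l)$ changes $\iota$ by $\ln(f_{u_l}/f_{Q_l})(y_l)$. Here $Q_l$ is the projection onto $x_l$ of the posterior law of $\theta$ given the other data. That posterior is independent of $x_l$ and is supported in the ball. So the change has mean square at most $c$, by (A) and Lemma 3.1.

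As a function of $Y_A$, the information density is Lipschitz with constant $2\sqrt{N\|A\|}$. The Efron–Stein inequality (cf. Lemma 2.1 of [1]) and the Poincaré inequality for the normal law give the variance bound.

We have $D(P_{\theta'}\|P_\theta)\le cN|\theta-\theta'|^2$, so $0\le\psi\le c$ by convexity. Next,

$$N\big(\psi(\theta')-\psi(\theta)\big)=D(P_{\theta'}\|P_\theta)+\int\ln\frac{dP_\theta}{dP}\,d(P_{\theta'}-P_\theta).$$

In the integral, change the law of one observation at a time. The normal observation contributes at most $2N\|A\||\theta-\theta'|$. With $u=x_l^T\theta$, $u'=x_l^T\theta'$ and $g=\ln(f_u/f_{Q_l})$, the $l$-th pair contributes the mean of $\int(f_{u'}-f_u)g\,dy$. The squared Hellinger distance does not exceed the divergence, so the modulus of this integral is at most

$$\sqrt L\,|u-u'|\Big(2\int(f_u+f_{u'})g^2dy\Big)^{1/2}.$$

Lemma 3.1 bounds both integrals; for the second, write $g=\ln(f_{u'}/f_{Q_l})-\ln(f_{u'}/f_u)$. By (A) and the Schwarz inequality, the mean is at most $c|\theta-\theta'|$. ∎

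We call the priors *concentrated* if for each $\delta>0$ there is $\gamma(\delta)>0$ such that, for large $N$ and all 1-Lipschitz functions $g$,

$$\pi\big(|g-\mathbf Eg|>\delta\big)\le e^{-\gamma(\delta)N}.$$

This condition involves neither the population nor the response.

For example, it holds for $\theta=\Psi(\xi/\sqrt N)$, where $\Psi$ is any map into the ball with bounded Lipschitz constant, and $\xi$ has $O(N)$ independent components that are all standard normal or all uniformly bounded. The first case is normal concentration. In the second, for any $\delta'>0$ the function $g$ is within $\delta'$ of a function of $\xi$ with differences $O(1/(\delta'N))$, and the bounded differences inequality applies. Thus discrete priors and priors with a fixed fraction of zeros are included.

**Theorem 5.1.** *Under* (A)–(C), *concentrated priors are homogeneous. In particular,* (0.2) *and Theorems* 4.1 *and* 4.2 *hold for them.*

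*Proof.* Condition (H2) follows from Lemma 5.1.

For any law $\pi'$ and event $G$, we have $\pi'(G)\le(D(\pi'\|\pi)+\ln2)/\ln(1/\pi(G))$. By the dual formula for $W_1$,

$$W_1(\pi',\pi)\le\delta+2\big(D(\pi'\|\pi)+\ln2\big)/(\gamma(\delta)N).$$

Let $\pi'$ be the posterior given $Y_{\varepsilon\mathbf I}$. Then $\mathbf ED(\pi'\|\pi)\le\varepsilon N/2$, so

$$\mathbf EW_1(\pi',\pi)\le\delta+\varepsilon/\gamma(\delta)+o(1). \tag{5.1}$$

For empty data $\mathcal D$, an optimal coupling and (A) give $\Delta\le c\,\mathbf EW_2^2(\pi',\pi)\le c\,\mathbf EW_1(\pi',\pi)$. With $\varepsilon=(\ln N)^{-1/2}$ this tends to zero. Theorem 2.1 now gives (H1). ∎

Let $F(t;\pi')$ and $R^*(t;\pi')$ denote the expressions (4.1) and (4.5) for a prior $\pi'$.

**Theorem 5.2.** *Let* (A)–(C) *hold, with no further condition on the priors. There are variables $U$, constructed from $\theta$ and independent noise, with $I(\theta;U)=o(N)$, whose conditional priors $\pi_U$ have the following properties.*

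1° *There are sets of values of $U$, of probability tending to one, such that any sequence of priors $\pi_U$ taken from them is homogeneous.*

2° *Uniformly in $k\le TN$, $\ N^{-1}I(\theta;\mathfrak X_k)=\mathbf EF(k/N;\pi_U)+o(1)$.*

3° *For $0\le\ell\le1$ and any measurable choice of minimizers,*

$$N^{-1}\sum_{1\le k\le TN}\big|R_k-\mathbf ER^*(k/N;\pi_U)\big|\to0 .$$

*Proof.* Measure the distance between experiments by

$$|k-k'|/N+\big(\|A-A'\|_1/N\big)^{1/2}.$$

Two experiments have the common refinement $(\max(k,k'),A+(A'-A)_+)$. Hence, by (1.3) and (1.4), their values of $N^{-1}\mathbf E|\iota-J|$ differ by at most $c$ times their distance plus $c/N$, for every prior.

By Lemma 3.3 and the inequality $\|A\|_1\le\sqrt n\,\|A\|_2$, the set $\mathfrak E_T$ has a $\delta$-net whose size is bounded independently of $N$. Let $T\to\infty$ and $\delta\to0$ so slowly that this size and the constants of Lemma 5.1 are at most $\ln\ln N$.

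Let $U_0$ be the list of the values $\psi(\theta)$ at all points of the net, rounded to multiples of $N^{-1/2}$. Its entropy is $O(\ln N\ln\ln N)$. Put $U=(U_0,Y_{\alpha\mathbf I})$, with $\alpha$ given by Theorem 2.1 for $\mathcal D=U_0$. Then

$$I(\theta;U)=O\big(N(\ln N)^{-1/4}\big),$$

and the expression in (H1) for $\pi_U$ tends to zero in the mean.

For an experiment in the net, let $\iota_U$ be the information density under the prior $\pi_U$. The difference $\iota-\iota_U$ is the information density between $U$ and the data. By (1.4), $\mathbf E|\iota-\iota_U|\le I(\theta;U)+2$. By Lemma 5.1, $\iota$ is within $O(\sqrt N\ln\ln N)$ in the mean of a function of $U_0$. Therefore

$$N^{-1}\mathbf E\big|\iota_U-\mathbf E(\iota_U\mid U)\big|=O\big((\ln N)^{-1/4}\big).$$

The sum of these quantities over the net tends to zero. Hence $\mathbf E\beta_T(\pi_U)\to0$ for each fixed $T$. Markov's inequality, applied to the sum of the expression in (H1) and $\sum_{T=1}^\infty2^{-T}\min(1,\beta_T)$, proves 1°.

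Since the sequence in 1° is arbitrary, Theorem 4.1 and statement 2° of Theorem 4.2 hold uniformly on these sets. Further,

$$I(\theta;\mathfrak X_k)-I(\theta;\mathfrak X_k\mid U)=I(U;\mathfrak X_k)\le I(\theta;U),$$

which gives 2°.

By Pinsker's inequality, knowledge of $U$ lowers $R_k$ by at most $I(U;y\mid x,\mathfrak X_k)^{1/2}$. By the chain rule, the sum of these informations over $k$ is at most $I(\theta;U)=o(N)$. The Schwarz inequality gives 3°. ∎

## 6. Normal evaluation of the minimum risk

We now return to the second parameter in (0.1). Let $h,r,h^*$ denote the functions (3.1) and (3.2) computed with mean $0$ and variance $\bar w=\mathbf E_xw(x)$.

**Theorem 6.1.** *Let* (A)–(C) *hold, let $f_u$ not depend on $x$, and let the priors be concentrated with $|\mathbf E\theta|\to0$. Then*

1° *if $\nu\to0$, then*

$$F(t)=\min_{0\le a\le2L}\big\{N^{-1}J(0,ta\Sigma)+th^*(a)\big\}+o(1), \tag{6.1}$$

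*where $a$ is a number;*

2° *if $\nu\to0$ and $k/N$ tends to a regular point, then $R_k$ differs by $o(1)$ from its value for the population $\mathbf N(0,\Sigma)$;*

3° *for linear regression with normal errors, any $\nu$, and $k=O(N)$, the information $I(\theta;\mathfrak X_k)$ exceeds its value for $\mathbf N(0,\Sigma)$ by at most $o(N)$.*

*Proof.* Both for populations with $\nu\to0$ and for $\mathbf N(0,\Sigma)$, we have

$$\sup_{\|\Omega\|\le1}\mathbf E\big|x^T\Omega x-\operatorname{tr}\Omega\Sigma\big|=o(N). \tag{6.2}$$

By duality, $\|\Sigma[a]-(\mathbf Ea)\Sigma\|_1=o(N)$ uniformly in $a$. By (1.3), we may replace $a$ by $\mathbf Ea$ in the first term of (4.1).

By (5.1), for each $\delta>0$ there is a fixed $\varepsilon>0$ such that $\operatorname{tr}[\operatorname{cov}\theta-V(0,\varepsilon\mathbf I)]\le\delta$ for large $N$. So any matrix $0\le V\le\operatorname{cov}\theta$ satisfies $\operatorname{tr}(V-\mathbf I/(\varepsilon N))_+\le\delta$. With (6.2), this shows that $w(x)$ and $v_*(x)$ differ from their means by $o(1)$ in $L^1$. Also $m(x)\to0$ in $L^1$.

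Lemma 3.1 now allows us to replace $h_x^*$ by $h^*$. Jensen's inequality gives (6.1).

The right side of (6.1) is the same for both populations. For either of them put $\bar v=\mathbf E_xv_*$. By Lemmas 3.1 and 4.1 and Theorem 4.2,

$$h(\bar v)\to F_\infty'(t_0),\qquad R_k=r(\bar v)+o(1).$$

Lemma 3.2 gives 2°.

For linear regression, $h_x^*(a)$ is the maximum of a fixed concave function over $[0,w(x)]$, so it is concave in $w(x)$. Hence $\mathbf E_xh_x^*(a)\le h^*(a)$ for constant $a$. Using constant weights in (4.1) and applying Theorem 4.1, we obtain 3°. ∎

In both examples below, $n=k=N$, the components of $\theta$ are independent random signs divided by $\sqrt n$, and the regression is linear with normal errors.

**Example 1.** Let $x\sim\mathbf N(0,\mathbf I/p)$ with probability $p$, and $x=0$ otherwise. Then $\Sigma=\mathbf I$ and $M=3/p$, so (0.2) applies. The information per observation is at most $\frac p2\ln(1+1/(p\sigma^2))$. For small $p$ this is below the value for the normal population. So the condition on $\nu$ cannot be dropped from statement 1°.

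**Example 2.** Let $x$ be a randomly chosen coordinate vector multiplied by $\sqrt n$. Then $\Sigma=\mathbf I$, but $M=n$. A fraction of about $e^{-1}$ of the components of $\theta$ is never observed, so $J(N,0)/N\le(1-e^{-1})\ln2+o(1)$.

On the other hand, (4.1) equals $\min_a[j(a)+h^*(a)]$, where $j(a)$ is the information on a random sign at signal-to-noise ratio $a$. We have $h^*(a)\ge\frac12\big(\ln(1+\sigma^{-2})-a\big)_+$ and $j(\infty)=\ln2$. So for small $\sigma$ this minimum exceeds $(1-e^{-1})\ln2$. Thus a bound on $\Sigma$ cannot replace the bound $M$ in (0.2).

## Discussion

The two parameters of [1] play different roles in the problem of minimum risk. The bound $M$ alone makes a new observation nearly orthogonal to the previous ones. This suffices for Lemmas 2.1 and 3.3, and hence for an asymptotically exact formula. The condition $\nu\to0$ is needed only to make the optimal weight effectively constant. For centered concentrated priors, the population then enters only through $\Sigma$.

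The risk can be calculated in three steps.

1. Find the functions $h_x$ and $r_x$ from the one-dimensional problem.
2. Find the weight $a_*$ from the extremum problem (4.1), which involves a single normal observation of $\theta$.
3. Average $r_x(v_*(x))$ over the population.

The matrix $\Sigma[a_*]$ takes the place that the Fisher information has for fixed dimension. It depends on the prior and on the sample size, because the uncertainty about $x^T\theta$ does not vanish.

The results have several limitations. Unlike [1], we give no explicit remainder terms. The risk is not determined at the exceptional sample sizes where the limit of $F$ has a corner; jumps of the risk are known to occur already for independent components [5]. The prior and the response law are known, and the predictors by themselves carry no information on $\theta$. We do not claim that the optimal procedure can be computed quickly. Finally, the response depends on one projection of $\theta$. For several projections, Lemma 3.2 would have to be replaced by concavity in a matrix argument, and we leave this case open.

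## References

[1] V. I. Serdobolskii, Theory of essentially multivariate statistical analysis, *Russian Math. Surveys* 54 (1999), 351–379.

[2] T. Tanaka, A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors, *IEEE Trans. Inform. Theory* 48 (2002).

[3] G. Reeves and H. D. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, *IEEE Trans. Inform. Theory* 65 (2019).

[4] J. Barbier, N. Macris, M. Dia and F. Krzakala, Mutual information and optimality of approximate message-passing in random linear estimation, *IEEE Trans. Inform. Theory* 66 (2020).

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA* 116 (2019).

[6] J. Barbier, N. Macris, A. Maillard and F. Krzakala, The mutual information in random linear estimation beyond i.i.d. matrices, *Proc. IEEE ISIT*, 2018.

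[7] Y. Li, Z. Fan, S. Sen and Y. Wu, Random linear estimation with rotationally-invariant designs: asymptotics at high temperature, *IEEE Trans. Inform. Theory* 70 (2024).

[8] H.-B. Chen and J. Xia, Limiting free energy of multi-layer generalized linear models, preprint, 2021.

[9] A. Montanari and B. Saeed, Universality of empirical risk minimization, arXiv:2202.08832.

[10] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization, arXiv:2604.03146.

[11] T. Zhang, C. Louart, M. Tiomoko and Z. Liao, An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization, arXiv:2611.27754.

[12] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* 51 (2005).

[13] D. P. Palomar and S. Verdú, Gradient of mutual information in linear vector Gaussian channels, *IEEE Trans. Inform. Theory* 52 (2006).

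[14] V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, *Soviet Math. Dokl.* 19 (1978).

[15] P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, *Ann. Statist.* 12 (1984).

[16] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* 176 (2020).

[17] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999).

[18] R. L. Dobrushin, A general formulation of the fundamental theorem of Shannon in the theory of information, *Uspekhi Mat. Nauk* 14:6 (1959).

[19] J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, *Probab. Theory Related Fields* 174 (2019).
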